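# AN EXACT ISOPERIMETRIC INEQUALITY FOR CLUSTER IN-BETWEENNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A symbolic object is an *in-between instance* (IBI) of two clusters if it belongs to neither but can be assembled, coordinate by coordinate, from one member of each. Recent work classifies the complexity of the underlying reconstruction problem. We ask how few IBIs two clusters can have. Let $V(m,s)=\binom m0+\dots+\binom ms$. Suppose that two clusters at Hamming distance at least $r\ge2$ have at least $V(m,s)$ and $V(m,t)$ members, where $m=s+t+r$. We prove that they have at least $\binom m{s+1}+\dots+\binom m{s+r-1}$ IBIs, over every alphabet and in every dimension. Equality holds only for two opposite Hamming balls in a binary $m$-cube. This extends the ball form of Harper's vertex-isoperimetric theorem to a setting with no ambient cube. It follows from a sharp lower bound on the size of any set that meets all shortest paths between two clusters.

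## 1 INTRODUCTION

**Objects between clusters.** Kazempour et al. (2024) proposed in-between instances as a class of objects distinct from cluster members and outliers. Anonymous (2027) gave the notion an exact form for symbolic data. There, a target is *reconstructible* if a budgeted selection of cluster members supplies each of its symbols in the right position. It is *in-between* if, moreover, no single cluster suffices (Remark 17 of that paper). That work determines when reconstructibility can be decided in polynomial time.

**Why count IBIs?** The IBIs of two clusters are all the targets that this test accepts, so their number measures how permissive the test is. Two words that differ in $r$ positions already have $2^r-2$ IBIs. For larger clusters the count is less clear, because different pairs of members can produce the same mosaics, and many mosaics fall back into the clusters. One might hope to arrange two large, separated clusters so that almost nothing lies between them.

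**From a decision problem to an extremal question.** We therefore let the target vary and ask:

> *Given the sizes of two clusters and the distance between them, how few in-between instances can they have, and which clusters have the fewest?*

Alphabet and dimensionality are unrestricted. The answer is that neither freedom helps at the sizes of Hamming balls: the best configuration is binary, and its dimension is dictated by the sizes and the distance.

**Contributions.**

- We prove a sharp lower bound for every set that meets all shortest paths between two clusters (Theorem 8). It involves neither the alphabet size nor the dimensionality.
- We determine the minimum number of IBIs at all ball sizes, separately for each distance from the clusters, and show that the minimiser is unique (Theorem 12).
- For arbitrary sizes we determine the minimum number of reconstructible targets within a factor of four. For two clusters of size $\xi$ and fixed $r$, the minimum number of IBIs is asymptotic to $(r-1)\sqrt{8/\pi}\;\xi/\sqrt{\log_2\xi}$ (Proposition 11).

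**Scope.** We treat two clusters with unit budgets; Remark 4 covers larger budgets. We do not determine the exact minimum for sizes between ball sizes. Apart from standard binomial estimates in Proposition 11, the proofs use no outside results.

Two examples over the DNA alphabet illustrate the question.

**Example 1 (An extremal DNA pair).** *Let*

$$A=\{\mathtt{AAAA},\mathtt{GAAA},\mathtt{AGAA},\mathtt{AAGA},\mathtt{AAAG}\},\qquad B=\{\mathtt{GGGG},\mathtt{AGGG},\mathtt{GAGG},\mathtt{GGAG},\mathtt{GGGA}\}.$$

*These clusters have distance $2$. Their IBIs are the six words with two letters $\mathtt A$ and two letters $\mathtt G$. By Theorem 12, any two five-element clusters at distance at least $2$ have at least six IBIs.*

**Example 2 (A non-extremal DNA pair).** *Let $A=\{\mathtt{AAAA}\}$ and $B=\{\mathtt{CCAA},\mathtt{CAGA},\mathtt{ACAT},\mathtt{AAGT}\}$. The IBIs are $\mathtt{CAAA}$, $\mathtt{ACAA}$, $\mathtt{AAGA}$ and $\mathtt{AAAT}$, one more than the minimum for these sizes. The nine reconstructible targets do not form a product set. The IBIs also fail to disconnect the clusters, since the path $\mathtt{AAAA},\mathtt{GAAA},\mathtt{GCAA},\mathtt{CCAA}$ avoids them.*

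Example 2 shows why isoperimetry in the surrounding space does not answer the question: IBIs block only the *shortest* paths.

## 2 RELATED WORK

The mosaics of two words are their descendants in the sense of fingerprinting codes (Hollmann et al. (1998)). They are also the points on shortest Hamming paths between the words. Three lines of work on this geometry come closest to ours (Table 1).

**Isoperimetry in a Fixed Cube.** Harper (1966) proved that Hamming balls in $\{0,1\}^m$ have the smallest neighbourhoods for their size; see Räty (2018) for the extremal sets. In particular, if $|A|\ge V(m,s)$, at most $V(m,m-s-r)$ points have distance at least $r$ from $A$. This is the special case of Theorem 12 in which both clusters lie in $\{0,1\}^m$. Bollobás & Leader (1997) found many disjoint paths between two subsets of the cube, but their paths need not be shortest. Pinto (2015) showed that the paths can be made monotone when the sets are a down-set and an up-set. Theorem 8 concerns shortest paths between arbitrary sets, although it bounds cuts and does not produce disjoint paths.

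**Shadows.** If the alphabet is binary and one cluster is the single word $0\cdots0$, the reconstructible targets form the simplicial complex generated by the other cluster. In this case our lower bound on their number follows from the theorem of Kruskal (1963) and Katona (1968).

**Discrete Brunn–Minkowski Inequalities.** Ollivier & Villani (2012) showed that sets $A,B\subseteq\{0,1\}^d$ at distance $r$ have at least $\sqrt{|A||B|}\exp(r^2/16d)$ midpoints. Gozlan et al. (2014) proved entropic inequalities of this type on product graphs. Further variants are due to Halikias et al. (2019) and van Hintum (2025). For fixed $r$ and large $d$, a bound of this form is smaller than $|A|+|B|$, so it does not guarantee even one IBI. The entropic versions handle transport distances, which we do not treat.

**Origins of the Method.** Induction over coordinate slices, with a term comparing different slices, is classical in cube isoperimetry (e.g. Bobkov (1997)). Linear interpolation between balls of one cube appears in Bollobás & Leader (1991; 1997). Splitting a binomial threshold by Pascal's rule is familiar from Frankl (1984). We combine these ideas by taking one convex hull over cubes of all dimensions and recording both cluster sizes.

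Table 1: Comparison of lower bounds. *Shortest*: concerns shortest paths only? *General*: allows two arbitrary sets? *Free of $d$*: independent of the dimensionality? *Exact*: attained by Hamming balls?

| Result | Shortest | General | Free of $d$ | Exact |
|---|---|---|---|---|
| Harper; Bollobás–Leader | no | yes | no | yes |
| Pinto | yes | no | no | yes |
| Kruskal–Katona | yes | no | yes | yes |
| Curved Brunn–Minkowski | yes | yes | no | no |
| This work | **yes** | **yes** | **yes** | **yes** |

## 3 FORMAL INVESTIGATION OF THE INBETWEEN-MINIMUM PROBLEM

Let $\Sigma$ be a finite alphabet. A *cluster* is a nonempty subset of $\Sigma^d$. We write $\operatorname{dist}$ for Hamming distance, and the distance between sets is the minimum over their members. For clusters $A,B$, define

$$[A,B]=\{z\in\Sigma^d\mid \exists p\in A,\ q\in B\ \ \forall c:\ z[c]\in\{p[c],q[c]\}\},\qquad \operatorname{IB}(A,B)=[A,B]\setminus(A\cup B).$$

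Thus $z\in[A,B]$ exactly when $A$, $B$, unit budgets and the target $\{z\}$ form a yes-instance of the problem `Inbetween-Decision` of Anonymous (2027). We study the following problem.

[`Inbetween-Minimum`] Given positive integers $\alpha,\beta$ and $r\ge2$, minimise $|\operatorname{IB}(A,B)|$ over all $\Sigma$, all $d$, and all $A,B\subseteq\Sigma^d$ with $|A|=\alpha$, $|B|=\beta$ and $\operatorname{dist}(A,B)\ge r$.

Put $V(m,s)=\sum_{u=0}^s\binom mu$, which is $0$ for $s<0$. For $s,t\ge0$ and $m=s+t+r$, the *standard pair* consists of the words in $\{0,1\}^m$ with at most $s$ ones and the words with at most $t$ zeros. Its clusters have sizes $V(m,s)$ and $V(m,t)$ and distance $r$, and they reconstruct the whole cube. A *copy* of it arises by renaming symbols within coordinates and inserting constant coordinates.

A *transition* from $p$ to $q$ is a sequence $p=z_0,\dots,z_\ell=q$ with $\ell=\operatorname{dist}(p,q)$ in which consecutive words differ in one coordinate. For $i,j\ge1$, a set $S$ is an *$(i,j)$-barrier* for $(A,B)$ if every transition from a member of $A$ to a member of $B$ has some $z_h\in S$ with $i\le h\le\ell-j$. Barriers are linked to IBIs through the *layers*

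$$L_h=\{z\in[A,B]\mid\operatorname{dist}(z,A)=h\}.$$

**Proposition 3.** *If $\operatorname{dist}(A,B)\ge r$ and $1\le h\le r-1$, then $L_h$ is an $(h,r-h)$-barrier contained in $\operatorname{IB}(A,B)$.*

The distance to $A$ cannot skip a value along a transition. See Appendix A.1 for the details.

**Remark 4.** *For budgets $k_A,k_B\ge1$, let $\hat A$ and $\hat B$ be the sets of targets that each cluster reconstructs alone. The targets reconstructed jointly are exactly $[\hat A,\hat B]$, so the IBIs are $\operatorname{IB}(\hat A,\hat B)$. Our bounds then apply with the sizes and distance of $\hat A$ and $\hat B$.*

### 3.1 The Barrier Inequality

In $\{0,1\}^{k+l}$, the words with exactly $k$ ones form an $(i,j)$-barrier between two opposite balls. We record the three sizes as

$$P_{i,j}(k,l)=\left(V(k+l,k-i),\ V(k+l,l-j),\ \binom{k+l}{k}\right)\qquad(k,l\ge0).$$

Let $K_{i,j}\subseteq\mathbb R^3$ be the convex hull of these triples and the origin. A triple $(a,b,g)$ *fits* $(A,B)$ if $a\le|A|$ and $b\le|B|$. We say that $(A,B)$ satisfies the *barrier inequality* if, for all $i,j\ge1$,

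$$|S|\ge g\quad\text{for every $(i,j)$-barrier $S$ and every fitting }(a,b,g)\in K_{i,j}.$$

We will compare the slices of the given clusters with the two halves of a cube. A *splitting* of $Z\in K_{i,j}$ is a decomposition $Z=X+Y$ with

$$X=(a^+,b^-,g_X)\in K_{i,j},\qquad Y=(a^-,b^+,g_Y)\in K_{i,j},\qquad a^+\ge a^-,\quad b^+\ge b^-,$$

such that:

- **(S1)** $(a^+,b^+,g_Y)\in K_{i-1,j}$ if $i\ge2$, and $a^+\ge a^-+g_Y$ if $i=1$;
- **(S2)** $(a^+,b^+,g_X)\in K_{i,j-1}$ if $j\ge2$, and $b^+\ge b^-+g_X$ if $j=1$.

The splitting is *strict* if $a^+>a^-$ and $b^+>b^-$.

**Example 5.** *The pair in Example 1 has the triple $P_{1,1}(2,2)=(5,5,6)$. Sorting its words by their first letter gives the strict splitting $(4,1,3)+(1,4,3)$.*

**Proposition 6.** *Let $(a,b,g)\in K_{i,j}$ fit $(A,B)$, and let $\varepsilon>0$. Then some fitting $(a',b',g')\in K_{i,j}$ with $g'\ge g-\varepsilon$ has a strict splitting.*

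Pascal's rule splits $P_{i,j}(k,l)$ whenever $k,l\ge1$, and splittings can be averaged. The one difficulty is the triple $(0,0,1)$ when $i=j=1$. An estimate on binomial sums lets us remove it from any convex combination without loss. The full proof is in Appendix A.2.2.

A *box* is a product $\Sigma_1\times\dots\times\Sigma_d$ with $\Sigma_c\subseteq\Sigma$. A transition between two points of a box stays in that box.

**Proposition 7.** *Let $R$ be the smallest box containing $A\cup B$. Assume the barrier inequality for all pairs contained in a box with fewer than $|R|$ elements. If $S$ is an $(i,j)$-barrier for $(A,B)$ and a fitting $(a,b,g)\in K_{i,j}$ has a strict splitting, then $|S|\ge g$.*

We slice along one coordinate and express the share of each slice in the two clusters as a combination of $X$ and $Y$. If some slice has both coefficients in $(0,1)$, induction applies to that slice and to its complement. Otherwise one slice is rich in $A$ and another is rich in $B$. Transitions between these two slices can change the slicing coordinate in their first or last step, and this forces enough of $S$ into them. Appendix A.2.3 gives the complete argument.

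**Theorem 8 (Barrier inequality).** *Every pair of clusters satisfies the barrier inequality. In particular, if $0\le k\le m$, $|A|\ge V(m,k-i)$ and $|B|\ge V(m,m-k-j)$, then every $(i,j)$-barrier for $(A,B)$ has at least $\binom mk$ elements.*

*Proof.* Use strong induction on the size of the smallest box containing $A\cup B$. Propositions 6 and 7 give $|S|\ge g-\varepsilon$ for every $\varepsilon>0$. □

### 3.2 Extremal Cases

We now return to IBIs. In the next two propositions, $s,t\ge0$, $r\ge2$, $m=s+t+r$, and

$$|A|\ge V(m,s),\qquad|B|\ge V(m,t),\qquad\operatorname{dist}(A,B)\ge r.\tag{1}$$

**Proposition 9.** *Under (1), $|L_h|\ge\binom m{s+h}$ for $1\le h\le r-1$.*

Indeed, $L_h$ is an $(h,r-h)$-barrier, and Theorem 8 applies to the fitting triple

$$Z_h=P_{h,r-h}(s+h,\,t+r-h)=\left(V(m,s),\,V(m,t),\,\binom m{s+h}\right).$$

**Proposition 10.** *Under (1), if $|\operatorname{IB}(A,B)|=\sum_{h=1}^{r-1}\binom m{s+h}$, then $(A,B)$ is a copy of the standard pair.*

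Equality excludes all but one case in the proof of Proposition 7, whichever coordinate is sliced. The remaining case forces $[A,B]$ to be a binary cube, and counting ones then identifies the clusters. See Appendix A.3.1.

Since Theorem 8 allows convex combinations, it also applies between ball sizes.

**Proposition 11.** *Let $r\ge2$.*

1. *Given sizes $\alpha,\beta\ge1$, let $m=s+t+r$ be as large as possible subject to $s,t\ge0$, $V(m,s)\le\alpha$ and $V(m,t)\le\beta$. The minimum of $|[A,B]|$ over pairs of these sizes at distance at least $r$ lies between $2^m$ and $2^{m+2}$.*
2. *For fixed $r$ and $\alpha=\beta=\xi\to\infty$, the value of* `Inbetween-Minimum` *is*
$$(1+o(1))\,(r-1)\sqrt{\frac8\pi}\;\frac{\xi}{\sqrt{\log_2\xi}}.$$
3. *If $\operatorname{dist}(A,B)\ge r$ and $n=\lceil\log_2|[A,B]|\rceil$, then*
$$|[A,B]|\ge\sqrt{|A||B|}\,\exp\!\left(\frac{(r-1)^2}{2n}\right).$$

Part 3 is a curved Brunn–Minkowski inequality in which $n$ replaces the dimensionality. For binary data $n\le d$, and $n$ can be far smaller. All three parts are proved in Appendix A.3.2.

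**Theorem 12 (Exact minimum).** *Let $s,t\ge0$, $r\ge2$ and $m=s+t+r$. Let $A$ and $B$ be clusters over any alphabet and of any dimensionality, with $|A|\ge V(m,s)$, $|B|\ge V(m,t)$ and $\operatorname{dist}(A,B)\ge r$. For $1\le h\le r-1$, at least $\binom m{s+h}$ IBIs have distance exactly $h$ from $A$. Consequently,*

$$|\operatorname{IB}(A,B)|\ge\sum_{h=1}^{r-1}\binom m{s+h}\qquad\text{and}\qquad|[A,B]|\ge2^m.$$

*Equality holds in either of these two inequalities if and only if $(A,B)$ is a copy of the standard pair.*

*Proof.* Combine Propositions 3, 9 and 10 with the identities $|[A,B]|=|A|+|B|+|\operatorname{IB}(A,B)|$ and $V(m,s)+V(m,t)+\sum_{h=1}^{r-1}\binom m{s+h}=2^m$. The standard pair attains both bounds. □

## 4 CONCLUSION

Separated clusters always have many in-between instances. At ball sizes, two opposite balls in a binary cube have the fewest, in total and in every layer, and no other pair matches their total. For two clusters of size $\xi$ at fixed distance, the minimum has order $\xi/\sqrt{\log\xi}$.

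Three questions remain open. The first is the exact minimum between ball sizes. The second is whether Theorem 8 has a counterpart that produces many disjoint transitions. Menger's theorem does not supply one, because a path assembled from pieces of transitions need not be shortest. The third is how few targets can require contributions from three or more clusters.

## AI USE STATEMENT

The question, results, proofs and text of this paper were produced by an AI system. The proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

Every result is proved in Section 3 or Appendix A. The six numerical cases in Lemma 13 can be checked by hand.

## A ADDITIONAL CONTENT FOR SECTION 3

### A.1 Preliminary Results and Notes

We use three observations throughout.

- A barrier for $(A,B)$ is also one for any nonempty subsets $A'\subseteq A$ and $B'\subseteq B$. It remains so after intersection with a box containing $A'\cup B'$.
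- If $Z=X+Y$ is a splitting and $\lambda,\mu\in[0,1]$, then $\lambda X+\mu Y\in K_{i,j}$, because this point lies in the convex hull of $0,X,Y,Z$.
- All definitions are symmetric under simultaneously exchanging $A$ with $B$, $i$ with $j$, $X$ with $Y$, and the first two entries of every triple.

#### A.1.1 Proof of Proposition 3

*Proof.* Take a transition from $p\in A$ to $q\in B$. Each coordinate in which $p$ and $q$ differ changes exactly once, and no other coordinate changes. Hence all words of the transition lie in $[A,B]$.

Their distance to $A$ starts at $0$, ends at $r$ or more, and changes by at most one per step. So some word $z$ of the transition lies in $L_h$. We have $\operatorname{dist}(p,z)\ge h$, and $\operatorname{dist}(z,q)\ge r-h$ by the triangle inequality. Finally, $0<h<r$ implies that $L_h$ avoids $A\cup B$. □

### A.2 Barrier Results

#### A.2.1 An Estimate for $i=j=1$

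In this subsection write $P=P_{1,1}$. For $k\ge1$,

$$P(k,1)=(\gamma_k,1,k+1),\qquad\gamma_k=2^{k+1}-k-2,$$

so $\gamma_1,\gamma_2,\ldots=1,4,11,26,\ldots$ Let $\phi$ be the piecewise linear function on $[1,\infty)$ with $\phi(\gamma_k)=k$. Its $k$th piece is $z\mapsto u_kz+v_k$, where $u_k=1/(2^{k+1}-1)$ and $v_k=k-u_k\gamma_k$. The slopes decrease, so $\phi$ is concave. Moreover $0<u_k\le v_k$, since $v_1=2/3$ and $v_k>k-1$. For $a,b\ge0$, define

$$\Phi(a,b)=\inf_{k\ge1}\ \min\{u_ka+v_kb,\ u_kb+v_ka\}.$$

This function is symmetric, nondecreasing and superadditive. For $a\ge b>0$ it equals $b\,\phi(a/b)$.

**Lemma 13.** *If $k,l\ge1$ and $P(k,l)=(a,b,g)$, then $g\le1+\Phi(a,b)$.*

*Proof.* Put $e(k,l)=g-\Phi(a,b)$. Then $e$ is symmetric, and $e(k,1)=1$. Direct computation gives:

| $(k,l)$ | $(2,2)$ | $(3,2)$ | $(4,2)$ | $(5,2)$ | $(6,2)$ | $(3,3)$ |
|---|---|---|---|---|---|---|
| $(a,b)$ | $(5,5)$ | $(16,6)$ | $(42,7)$ | $(99,8)$ | $(219,9)$ | $(22,22)$ |
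| $g$ | $6$ | $10$ | $15$ | $21$ | $28$ | $20$ |
| $\Phi(a,b)$ | $5$ | $28/3$ | $16$ | $371/15$ | $35$ | $22$ |

Next let $l=2$ and $m=k+2\ge9$. Then $b=m+1$, $g=\binom m2$, and

$$a=2^m-V(m,2)\ge0.9\cdot2^m\ge(m+1)\,2^{\lfloor m/2\rfloor+1}.$$

The first inequality holds because $V(m,2)/2^m$ is decreasing and equals $46/512$ at $m=9$. The second holds for $m=9,10$ and persists when $m$ increases by two. Therefore $\Phi(a,b)\ge(m+1)\lfloor m/2\rfloor\ge g$.

We now know that $e(2,2),e(3,2)\le1$, that $e(3,3)\le0$, and that $e(k,2)=e(2,k)\le0$ for all $k\ge4$. Pascal's rule and superadditivity give

$$e(k,l)\le e(k-1,l)+e(k,l-1)\qquad(k,l\ge2).$$

By induction on $k+l$, we obtain $e(k,l)\le0$ for all $k,l\ge3$. □

#### A.2.2 Proof of Proposition 6

*Proof.* The conditions defining a splitting are convex, so the triples that have a splitting form a convex set. This set contains the origin.

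*(Triples with $k,l\ge1$.)* Put $m=k+l$. By Pascal's rule, $P_{i,j}(k,l)=X+Y$ with $X=P_{i,j}(k,l-1)$ and $Y=P_{i,j}(k-1,l)$. Explicitly,

$$a^+=V(m-1,k-i),\qquad a^-=V(m-1,k-i-1),\qquad g_Y=\binom{m-1}{k-1},$$

$$b^+=V(m-1,l-j),\qquad b^-=V(m-1,l-j-1),\qquad g_X=\binom{m-1}{l-1}.$$

If $i\ge2$, then $(a^+,b^+,g_Y)=P_{i-1,j}(k-1,l)$. If $i=1$, then $a^+-a^-=g_Y$. This proves (S1), and (S2) is symmetric.

*(The other triples.)* Every $P_{i,j}(k,l)$ with $kl=0$ has third entry $1$. Write $(a,b,g)$ as a convex combination of the defining points of $K_{i,j}$. Let $Z_1=(a_1,b_1,g_1)$ be the weighted sum of the terms with $k,l\ge1$, and let $w\le1$ be their total weight. Then $Z_1$ fits $(A,B)$, and

$$g\le g_1+1-w.\tag{2}$$

We construct a fitting triple $Z'$ that has a splitting and whose third entry is at least $g$.

Suppose first that $(i,j)\ne(1,1)$, say $j\ge2$. The triple $N=(0,0,1)=P_{i,j}(0,0)$ has the splitting $X=N$, $Y=0$. By (2), we may take $Z'=Z_1+(1-w)N$.

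Now let $i=j=1$. Put $\alpha=|A|$ and $\beta=|B|$, and assume by symmetry that $\alpha\ge\beta$. Lemma 13, together with homogeneity, superadditivity and monotonicity of $\Phi$, gives

$$g_1-w\le\Phi(a_1,b_1)\le\Phi(\alpha,\beta).\tag{3}$$

The triple $Q=(\alpha/\beta,\,1,\,1+\phi(\alpha/\beta))$ is a convex combination of two triples $P_{1,1}(k,1)$ with $k\ge1$. Since $w\le1\le\beta$, there is $\eta\in[0,1]$ with $(1-\eta)w+\eta\beta=1$. Then

$$Z'=(1-\eta)Z_1+\eta\beta Q$$

is a convex combination of triples with $k,l\ge1$, so it has a splitting. It fits $(A,B)$, since both $Z_1$ and $\beta Q$ do. By (3) and (2), its third entry is

$$1+(1-\eta)(g_1-w)+\eta\,\Phi(\alpha,\beta)\ \ge\ 1+g_1-w\ \ge\ g.$$

*(Strictness.)* The triple $P_{i,j}(i,j)=\bigl(1,1,\binom{i+j}i\bigr)$ fits because clusters are nonempty. Its splitting has $a^+=b^+=1$ and $a^-=b^-=0$. Mixing it into $Z'$ with a sufficiently small positive weight makes the splitting strict and lowers the third entry by at most $\varepsilon$. □

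#### A.2.3 Proof of Proposition 7

*Proof.* Let $X+Y$ be the strict splitting. Then $a^+,b^+>0$ and $D=a^+b^+-a^-b^->0$. Since a barrier exists, $A$ and $B$ are disjoint. Fix any coordinate $c$ that is not constant on $A\cup B$.

For each symbol $x$ occurring in this coordinate of $A\cup B$, let $R_x,A_x,B_x,S_x$ be the parts of $R,A,B,S\cap R$ that have $x$ in coordinate $c$. Both $R_x$ and $R\setminus R_x$ are boxes smaller than $R$. Put

$$a_x=a\,\frac{|A_x|}{|A|},\qquad b_x=b\,\frac{|B_x|}{|B|}.$$

Then $a_x\le|A_x|$ and $a-a_x\le|A\setminus A_x|$, and likewise for $B$. Also $(a_x,b_x)\ne(0,0)$. As $D\ne0$, there are unique reals $\lambda_x,\mu_x$ with

$$(a_x,b_x)=\lambda_x(a^+,b^-)+\mu_x(a^-,b^+).$$

They satisfy $\sum_x\lambda_x=\sum_x\mu_x=1$, and

$$a_xb-b_xa=(\lambda_x-\mu_x)D,\qquad a_xb^+-b_xa^-=\lambda_xD.\tag{4}$$

*(Transfer between slices.)* We claim that, for $x\ne y$ and $0<\theta\le1$,

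$$a_x\ge\theta a^+\ \text{ and }\ b_y\ge\theta b^+\quad\Longrightarrow\quad|S_y|\ge\theta g_Y\ \text{ and }\ |S_x|\ge\theta g_X.\tag{5}$$

By symmetry it suffices to bound $|S_y|$. The sets $A_x$ and $B_y$ are nonempty. For $p\in A_x$, let $p^*$ be $p$ with coordinate $c$ changed to $y$. Let $A^*\subseteq R_y$ be the set of these words, so $|A^*|=|A_x|\ge\theta a^+$.

Any transition from $p^*$ to $q\in B_y$ lies in $R_y$, and putting $p$ in front gives a transition from $p$ to $q$. Hence the transition from $p^*$ meets $S_y$ at least $i-1$ steps after its start and at least $j$ steps before its end.

If $i\ge2$, this says that $S_y$ is an $(i-1,j)$-barrier for $(A^*,B_y)$. The triple $\theta(a^+,b^+,g_Y)$ fits this pair and lies in $K_{i-1,j}$ by (S1). The hypothesis for $R_y$ gives $|S_y|\ge\theta g_Y$.

If $i=1$, we are done unless $|A^*\cap S|<\theta g_Y$. In that case (S1) gives

$$|A^*\setminus S|>\theta(a^+-g_Y)\ge\theta a^-\ge0.$$

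So $A^*\setminus S$ is nonempty. A transition starting there cannot meet $S$ at its start, so $S_y$ is a $(1,j)$-barrier for $(A^*\setminus S,B_y)$. The triple $\theta Y$ fits this pair, and again $|S_y|\ge\theta g_Y$. This proves (5).

*(Case 1: some $x$ has $0<\lambda_x<1$ and $0<\mu_x<1$.)* The numbers $a_x$, $b_x$, $a-a_x$ and $b-b_x$ are positive, so the four corresponding sets are nonempty. The triple $\lambda_xX+\mu_xY$ fits $(A_x,B_x)$, and $(1-\lambda_x)X+(1-\mu_x)Y$ fits $(A\setminus A_x,B\setminus B_x)$. The hypothesis for $R_x$ and $R\setminus R_x$ gives

$$|S_x|\ge\lambda_xg_X+\mu_xg_Y,\qquad|S\setminus S_x|\ge(1-\lambda_x)g_X+(1-\mu_x)g_Y.$$

Adding these yields $|S|\ge g$.

Assume from now on that Case 1 does not occur. At least two symbols occur, and the differences $\lambda_x-\mu_x$ sum to zero. We can therefore choose $x\ne y$ with $\lambda_x\ge\mu_x$ and $\lambda_y\le\mu_y$. By (4), $a_x=0$ would force $b_x=0$, so $a_x>0$. Similarly $b_y>0$. Put

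$$\theta=\min\{a_x/a^+,\ b_y/b^+\}>0.$$

*(Case 2: $\theta\ge1$.)* Applying (5) with the value $1$ gives $|S|\ge|S_x|+|S_y|\ge g_X+g_Y=g$.

*(Case 3: $\theta<1$.)* By symmetry assume $b_y=\theta b^+$. If $\lambda_y>0$, then $\mu_yb^+\le b_y<b^+$, so $0<\lambda_y\le\mu_y<1$, which is Case 1. Hence $\lambda_y\le0$, and (4) gives $a_y\le\theta a^-$. Consequently,

$$a-a_y\ge a^++(1-\theta)a^->0,\qquad b-b_y=b^-+(1-\theta)b^+>0.$$

So $A\setminus A_y$ and $B\setminus B_y$ are nonempty, and $X+(1-\theta)Y$ fits them. The hypothesis for $R\setminus R_y$ and the transfer bound (5) give

$$|S\setminus S_y|\ge g_X+(1-\theta)g_Y,\qquad|S_y|\ge\theta g_Y.\tag{6}$$

Adding these yields $|S|\ge g$. □

### A.3 Extremal Results

#### A.3.1 Proof of Proposition 10

We first record when Theorem 8 is strict.

**Lemma 14.** *Let $S$ be an $(i,j)$-barrier for $(A,B)$, and let $Z=(a,b,g)\in K_{i,j}$ fit. Then $|S|>g$ in each of these cases:*

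*(a) $a<|A|$ or $b<|B|$;*

*(b) $Z\in\theta K_{i,j}$ for some $0<\theta<1$.*

*Proof.* For (a), suppose $a<|A|$. For large $k$, the triple $P_{i,j}(k,j)$ has second entry $1$ and third entry greater than $g$. Mixing it into $Z$ with a small positive weight gives a fitting triple with a larger third entry. For (b), use the fitting triple $Z+(1-\theta)(0,0,1)\in K_{i,j}$. In both cases Theorem 8 applies. □

*Proof of Proposition 10.* The layers are disjoint subsets of $\operatorname{IB}(A,B)$, so equality holds in Proposition 9 for every $h$. By Lemma 14(a), $|A|=V(m,s)$ and $|B|=V(m,t)$. Hence $|[A,B]|=2^m$.

Fix a coordinate $c$ that is not constant on $A\cup B$. Run the proof of Proposition 7 with the barrier $L_h$ and the Pascal splitting of $Z_h$. This splitting is strict, with

$$a^+=V(m-1,s),\quad a^-=V(m-1,s-1),\quad b^+=V(m-1,t),\quad b^-=V(m-1,t-1).$$

These numbers do not depend on $h$, so we can make the same choices and reach the same case for every $h$. Here $a_x=|A_x|$ and $b_x=|B_x|$.

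In Case 1, the triple $\lambda_xX+\mu_xY$ lies in $\max\{\lambda_x,\mu_x\}K_{h,r-h}$. Lemma 14(b) makes the bound on $|S_x|$ strict, contradicting equality.

In Case 3, suppose $b_y=\theta b^+$ and take $h=1$; the symmetric situation uses $h=r-1$. One of the following holds.

- $a_y<\theta a^-$. Then the first bound in (6) is strict by Lemma 14(a).
- $a_y=\theta a^->0$. Then $\theta Y$ fits $(A_y,B_y)$, and the second bound in (6) is strict by Lemma 14(b).
- $a^-=0$. Then $s=0$ and $g_Y=1$. The second bound in (6) is strict because $|S_y|$ is an integer and $0<\theta<1$.

Each possibility contradicts equality. So Case 2 occurs: there are $x\ne y$ with $|A_x|\ge V(m-1,s)$ and $|B_y|\ge V(m-1,t)$.

Delete coordinate $c$ from $A_x$ and $B_y$. The resulting clusters $A',B'$ have distance at least $r-1$, and $|[A',B']|\ge2^{m-1}$. For $r\ge3$ this follows by summing Proposition 9. For $r=2$ it follows from disjointness and $V(m-1,s)+V(m-1,t)=2^{m-1}$.

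Inserting $x$ or $y$ as coordinate $c$ of a word in $[A',B']$ gives a word in $[A,B]$. This produces at least $2^m$ words, hence all of $[A,B]$. Thus only $x$ and $y$ occur in coordinate $c$, and exchanging them preserves $[A,B]$. Rename $x$ as $0$ and $y$ as $1$.

Do this for every nonconstant coordinate and delete the constant ones. Then $[A,B]$ is a full binary cube, necessarily of dimension $m$. In each coordinate, at most $V(m,s)-V(m-1,s)=V(m-1,s-1)$ members of $A$ have a one. The ball of radius $s$ around $0\cdots0$ has exactly this many in each coordinate. It is also the unique set of its size with the smallest total number of ones. Hence $A$ is this ball. Counting zeros identifies $B$ in the same way. □

#### A.3.2 Proof of Proposition 11

*Proof.* *(Part 1.)* The maximum exists, because $s=t=0$ is admissible and $V(m,s)\ge2^s$ for $s\le m$. Summing Proposition 9 gives the lower bound.

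For the upper bound, let $s'$ be the largest integer in $\{0,\dots,m+1-r\}$ with $V(m+1,s')\le\alpha$, and put $t'=m+1-r-s'$. Maximality of $m$ gives $V(m+1,t')>\beta$, so $t'\ge1$. Maximality of $s'$ then gives $V(m+1,s'+1)>\alpha$. The standard pair with radii $s'+1$ and $t'$ in dimension $m+2$ therefore has distance $r$ and contains subsets of sizes $\alpha$ and $\beta$.

*(Part 2.)* For $m\ge r$ with $m\equiv r\pmod2$, put $s=t=(m-r)/2$, $V_m=V(m,s)$ and $G_m=2^m-2V_m$. By Stirling's formula, as $m\to\infty$,

$$V_m\sim2^{m-1},\qquad \frac{G_m}{V_m}\sim(r-1)\sqrt{\frac8{\pi m}}.$$

For the lower bound, take the least such $m$ with $V_m\ge\xi$, so that $m=\log_2\xi+O(1)$. Apply Theorem 8 to each layer $L_h$ with the triple $(\xi/V_m)Z_h$. Summing gives $|\operatorname{IB}(A,B)|\ge\xi G_m/V_m$.

For the upper bound, take $m=\log_2\xi-\log_2\log_2\xi+O(1)$ of the right parity, and put $q=\lceil\xi/V_m\rceil$. Append a coordinate to the standard pair, and let it range over the same $q$ symbols in both clusters. Then shrink each cluster to $\xi$ members. The number of IBIs is at most

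$$q2^m-2\xi\le qG_m+2V_m=(1+o(1))\,\xi G_m/V_m,$$

since $V_m=O(\xi/\log\xi)$. Both bounds have the stated asymptotic value.

*(Part 3.)* Put $C=[A,B]$ and $\theta=|C|/2^n\le1$. Let $s,t\ge0$ be the least integers with $\theta V(n,s)\ge|A|$ and $\theta V(n,t)\ge|B|$. We claim that $s+t\le n-r+1$.

Suppose not. Put $s'=s-1$ and $t'=n-r-s'$, so that $t'\le t-1$. Then $\theta V(n,s')<|A|$ and $\theta V(n,t')<|B|$. For $1\le h\le r-1$ and $k=s'+h$, we have $|L_h|\ge\theta\binom nk$. This is trivial if $k>n$, and otherwise it is Theorem 8 for $\theta P_{h,r-h}(k,n-k)$. Summing gives

$$|C|>\theta\bigl(V(n,s'+r-1)+V(n,n-r-s')\bigr)=\theta2^n=|C|,$$

a contradiction. This proves the claim.

Put $u=\max\{0,n/2-s\}$ and $v=\max\{0,n/2-t\}$, so that $u+v\ge r-1$. The inequality of Hoeffding (1963) gives $V(n,s)\le2^ne^{-2u^2/n}$ and $V(n,t)\le2^ne^{-2v^2/n}$. Therefore

$$|A||B|\le|C|^2e^{-2(u^2+v^2)/n}\le|C|^2e^{-(r-1)^2/n}.$$

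Taking square roots completes the proof. □
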